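\RequirePackage{amssymb}
\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{When Intervening Is Conditioning: A Triviality Theorem for
Cautiously Monotone Simulation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Intervening Is Conditioning}
\institute{}
\maketitle

\begin{abstract}
A probabilistic simulation program satisfies Stalnaker's thesis if holding
variables fixed has the same effect on its output distribution as conditioning
on them. With finitely many variables, rejection sampling achieves this and
also validates cautious monotonicity. We study programs with infinitely many
binary variables, each of which must almost surely receive a final value under
every intervention, finite or infinite. Our main result concerns a distribution
of full support and its \emph{refinements}, in which each variable is paired
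with an independent die and the pair is recorded by indicator variables. We
prove that every refinement has a cautiously monotone program satisfying the
thesis, with oracles allowed, if and only if the variables split into finite,
mutually independent groups. The thesis alone is much less demanding: for
distributions with decidable support it amounts to computability and an
effective mixing condition. We also show that the dice cannot be omitted, by
constructing a program with both properties for the symmetric binary Markov
chain with any rational correlation in $(-1,1)$.
\end{abstract}

\section{Introduction}
On the simulation account of subjunctive conditionals, one evaluates ``if
$\alpha$ then $\beta$'' by running a program with the variables in $\alpha$
held fixed \cite{Icard17,II18}. Ibeling \cite{Ibeling18} extended the account
to probabilistic programs and closed with three topics for further work:
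conditioning, the classes of programs that validate \emph{cautious
monotonicity} \cite{KLM}, and open-world models. He connected the first two,
remarking that the probability of a conditional equals the conditional
probability in some restricted classes of programs. This equality is known as
\emph{Stalnaker's thesis} \cite{Stalnaker70}. It says that clamping a
generative model performs exact inference, as it does in the equilibrium of a
Gibbs sampler \cite{LR02}. We ask which distributions can be generated by such
a program in an open world, and what it costs to require cautious monotonicity
too.

There is reason to expect that it costs nothing. Lewis's triviality theorem
\cite{Lewis76} needs the thesis to survive conditioning of the underlying
probability, which we do not assume. Without that assumption, van Fraassen
\cite{vF76} reconciled the thesis for unembedded conditionals with Stalnaker's
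logic, and so with cautious monotonicity, for every distribution (see
\cite{DM24} for a recent treatment). His construction draws independent worlds
and selects the first that satisfies the antecedent. In other words it is
rejection sampling, the basis of conditional simulation \cite{FRT14}. But a
rejection sampler must check the whole antecedent before it reports anything,
while a program with infinitely many variables must fix the first of them after
inspecting only finitely many others.

We show that this obstacle can be overcome for the thesis alone exactly when
distant evidence has vanishing influence, in an effective sense (Theorem
\ref{thm:mixing}, for distributions with decidable support). That result is
elementary, and is a relative of known links between spatial mixing and local
sampling \cite{vdBS99,AJ22}. For the planar Ising model it gives a program
precisely up to the critical point.

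Our main result, Theorem \ref{thm:main}, shows that cautious monotonicity
changes the answer completely once variables have many values and antecedents
can exclude some of them. We obtain such variables by pairing each bit of a
full-support distribution with an independent die. The two properties can be
had together for all sizes of dice only in the trivial case where the
distribution is a product of finite pieces. No rate of decay of dependence is
enough. The proof starts from the Block--Marschak inversion formula of random
utility theory \cite{BM60,Falmagne78}. It shows that any program with both
properties must share a feature of rejection sampling: under suitable
interventions, excluding the current value of one variable changes the values
of those linked to it, even through a long chain of intermediaries.

Finally, Theorem \ref{thm:chain} gives a program with both properties for the
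symmetric binary Markov chain, however strong its (rational) correlation. Thus
the existence of such a program can be destroyed merely by recording some
independent dice.

\section{Simulation Models and Conditioning}
\subsection{Simulation Models}
We use the random tape and the interventions of \cite{Ibeling18}. As in the
open-universe models of \cite{II19}, a machine has a separate work tape,
produces its variables over an infinite run, and may be subjected to infinite
interventions.

\begin{definition}
A \emph{machine} is a deterministic Turing machine with a read-only tape
$\mathbf r$ of fair random bits, a work tape, and a variable tape of binary
squares $X_1,X_2,\dots$, initially $0$. It may \emph{commit} the square it is
scanning, after which that square cannot change. An \emph{intervention}
$\alpha$ is a partial assignment to the variables. Under $\alpha$, the assigned
squares start with the given values and writes to them are ignored. A machine
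$\T$ is a \emph{program} if, under each intervention $\alpha$, it almost surely
commits every square. The committed values form the \emph{outcome}
$\T_\alpha(\mathbf r)$.
\end{definition}

A machine can find out whether an uncommitted square is held fixed by trying to
toggle it \cite{II18}. We may therefore describe machines as though they could
read $\alpha$. The requirement on infinite interventions is used only through
the following lemma.

\begin{lemma}\label{lem:uniform}
For every program, every $k$ and every rational $\varepsilon>0$, one can
compute an $n$ such that under each intervention, with probability greater than
$1-\varepsilon$, the squares $X_1,\dots,X_k$ are committed within $n$ steps.
Such an $n$ exists also for a program with an oracle.
\end{lemma}
\begin{proof}
Let $f_n(\alpha)$ be this probability. It depends only on the restriction of
$\alpha$ to the first $n$ squares, and it increases to $1$. So the sets
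$\{f_n>1-\varepsilon\}$ form an increasing open cover of the compact space
$\{0,1,*\}^{\mathbb N}$ of interventions, and one of them is the whole space.
Whether a given $n$ works can be decided by running finitely many finite
computations.
\qed
\end{proof}

\subsection{The Two Properties}
We identify a finite intervention with a conjunction of literals. For a
propositional formula $\beta$, the conditional $\langle\alpha\rangle\beta$
holds at $\mathbf r$ if $\T_\alpha(\mathbf r)$ exists and satisfies $\beta$.
Its dual $[\alpha]\beta$ is almost surely equivalent to it. We write
$\mathbb P_\T(\varphi)$ for the measure of the tapes at which a Boolean
combination $\varphi$ of conditionals holds.

Let $P$ be a distribution on $\{0,1\}^{\mathbb N}$. A finite $\alpha$ is
\emph{possible} if $P(\alpha)>0$. We say that $P$ has \emph{full support} if
every finite $\alpha$ is possible, and \emph{decidable support} if possibility
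is decidable. It is \emph{computable} if the real $P(\alpha)$ is computable
uniformly in $\alpha$.

\begin{definition}
A program $\T$ is a \emph{conditioning program} for $P$ if
\[
\mathbb P_\T(\langle\alpha\rangle\beta)=P(\beta\mid\alpha)
\]
for all possible $\alpha$ and all $\beta$. It is \emph{cautiously monotone} if
\[
\mathbb P_\T\bigl([\alpha](\alpha'\land\beta)\rightarrow
[\alpha\land\alpha']\beta\bigr)=1
\]
for all compatible finite $\alpha,\alpha'$ and all $\beta$.
\end{definition}

There are countably many instances, so cautious monotonicity says that for
almost every $\mathbf r$, whenever $\T_\alpha(\mathbf r)$ satisfies $\alpha'$
we have $\T_{\alpha\land\alpha'}(\mathbf r)=\T_\alpha(\mathbf r)$.

\subsection{Refinements}
A variable with many values can be stored on the tape using one square for each
value. Holding some of these squares at $0$ then expresses an antecedent such
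as ``had the reading been neither 3 nor 7.'' We introduce such variables in a
way that adds no dependence between different coordinates.

\begin{definition}
Let $\mathbf m=(m_1,m_2,\dots)$ be a sequence of positive integers. Draw $X$
from $P$, draw independent dice $U_i$ uniformly from $\{1,\dots,m_i\}$, and put
$Y_i=(X_i,U_i)$. Thus $Y_i$ takes values in
$V_i=\{0,1\}\times\{1,\dots,m_i\}$. The \emph{refinement} $P^{\mathbf m}$ is
the distribution of the tape that lists, for $i=1,2,\dots$ in turn, the bit
$X_i$ and the indicators of the events $Y_i=v$ for $v\in V_i$.
\end{definition}

We call the first component of $v\in V_i$ its \emph{class}. A possible
intervention for $P^{\mathbf m}$ confines each $Y_i$ to a set $A_i$.
Conditioning on it reweights $P$ by one factor for each restricted coordinate
$i$, namely the number of elements of $A_i$ of class $x_i$.

\subsection{The Case Without Cautious Monotonicity}
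Call $P$ \emph{effectively mixing} if from $k$ and a rational $\varepsilon>0$
one can compute an $n$ with the following property. Whenever two possible
interventions have the same restriction to $X_1,\dots,X_n$, the conditional
distributions they induce on $X_1,\dots,X_k$ are within $\varepsilon$ in total
variation.

\begin{theorem}\label{thm:mixing}
A distribution with decidable support has a conditioning program if and only if
it is computable and effectively mixing.
\end{theorem}
\begin{proof}
Given a conditioning program, take $n$ from Lemma \ref{lem:uniform}. Runs with
the same random tape, under interventions that agree on the first $n$ squares,
coincide for $n$ steps. This gives effective mixing. Simulating $n$ steps under
the empty intervention determines the distribution of $X_1,\dots,X_k$ to within
$\varepsilon$, so $P$ is computable.

Conversely, given any $\alpha$, go through its literals in order, and keep each
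one if the conjunction of those kept remains possible. Let $\alpha_n$ consist
of the literals kept among the first $n$ squares. By effective mixing, the
cylinder probabilities of $P(\cdot\mid\alpha_n)$ converge at a computable rate.
Their limits define a distribution $P_\alpha$, computable from $\alpha$, which
equals $P(\cdot\mid\alpha)$ when $\alpha$ is finite and possible. The program
divides $[0,1]$ into nested intervals of lengths $P_\alpha(x_1,\dots,x_k)$ and
reads $\mathbf r$ as a real number. It writes and commits $x_1,x_2,\dots$ as it
locates this number in the intervals. Almost surely the number is not an
endpoint, and then every square is committed.
\qed
\end{proof}

\begin{corollary}\label{cor:ising}
Let $P$ be a Gibbs measure of the zero-field Ising model on $\mathbb Z^2$, with
computable coupling $J>0$ and computably enumerated sites. Then $P$ has a
conditioning program if and only if $J\le J_c=\frac12\log(1+\sqrt2)$. The same
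holds for $P^{\mathbf m}$, for every computable $\mathbf m$.
\end{corollary}
\begin{proof}
Let $M_\Lambda(o)$ be the mean of the $\pm1$ spin at $o$ in a finite square
$\Lambda$ with plus boundary condition. As $\Lambda$ grows, this computable
number decreases to a limit, which is zero exactly when $J\le J_c$ (see
\cite{FV17}). If $J>J_c$, holding the boundary of a large square at plus or at
minus shows that mixing fails.

For the converse we use the inequality of Ding, Song and Sun \cite{DSS23}: in a
finite ferromagnetic Ising model with arbitrary external fields in
$[-\infty,\infty]$, the difference between the means of a spin under plus and
minus boundary conditions is at most its value at zero field. A possible
intervention acts on the spins as such a field. Two interventions that agree on
$\Lambda$ therefore give mixtures, over boundary conditions, of the same model
in $\Lambda$. By the monotone coupling of boundary conditions, their
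distributions on $\Delta\subseteq\Lambda$ differ by at most
$\sum_{o\in\Delta}M_\Lambda(o)$. The dice in $\Delta$ can be coupled to agree
when the spins do. For $J\le J_c$ this bound gives both effective mixing and
computability.
\qed
\end{proof}

\section{The Triviality Theorem}
Say that $P$ \emph{splits} if its variables can be partitioned into finite
groups that are mutually independent.

\begin{theorem}\label{thm:main}
Let $P$ have full support.
\begin{enumerate}
\item If $P$ splits, every refinement of $P$ has a cautiously monotone
conditioning program relative to an oracle. No oracle is needed if $P$,
$\mathbf m$ and the map sending a variable to its group are computable.
\item If $P$ does not split, there are integers $m_i^*$ such that no refinement
with $m_i\ge m_i^*$ for all $i$ has a cautiously monotone conditioning program,
relative to any oracle.
\end{enumerate}
\end{theorem}
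\begin{proof}
Part (1) is van Fraassen's construction, applied independently to each of the
finite independent groups of squares of $P^{\mathbf m}$. Order the possible
assignments to the group by their first appearance in a sequence of independent
samples, and put the impossible ones last in a fixed order. Output the first
assignment that agrees with the intervention.

For part (2), assume $m_i\ge2$ for all $i$, and suppose $\T$ is a cautiously
monotone conditioning program for $P^{\mathbf m}$. We will reach a
contradiction under further lower bounds on the $m_i$ that depend only on $P$.

A \emph{box} is a product $A=\prod_iA_i$ of nonempty sets $A_i\subseteq V_i$,
with $A_i=V_i$ for all but finitely many $i$. It specifies the intervention
that holds the indicators of the excluded values at $0$. Let $c(A)$ be the
random \emph{world} $(Y_1,Y_2,\dots)$ that $\T$ produces under this
intervention. After discarding a null set of tapes, we have three facts.
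\begin{description}
\item[(Law)] $c(A)$ lies in $A$ and has distribution
$P^{\mathbf m}(\cdot\mid A)$.
\item[(CM)] If $c(A)\in A'\subseteq A$, then $c(A')=c(A)$.
\item[(Loc)] For each $i$ there is an $N$ such that for each box $A$, the
following has probability at least $9/10$: every box $A'$ that agrees with $A$
in the first $N$ coordinates has $c(A')_i=c(A)_i$.
\end{description}
The last comes from Lemma \ref{lem:uniform}.

Suppose $A_j=V_j$, and write $A[B]$ for $A$ with its $j$th factor replaced by
$B$. Define worlds $y^s$ and values $v_s$, for $1\le s\le 2m_j$, by
\[
y^s=c\bigl(A[V_j\setminus\{v_1,\dots,v_{s-1}\}]\bigr),\qquad v_s=y^s_j.
\]
We call this list the \emph{$j$-ranking of $A$}. The \emph{predecessors} of
$y^s$, or of $v_s$, are the values $v_1,\dots,v_{s-1}$. Part (c) of the next
lemma says that one random tape already reveals the distribution of $X_j$.

\begin{lemma}\label{lem:rank}
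Let $A$ be a box with $A_j=V_j$.
\begin{enumerate}
\item[(a)] For nonempty $B\subseteq V_j$, we have $c(A[B])=y^s$ for the least
$s$ with $v_s\in B$.
\item[(b)] If $y^s\in A'\subseteq A$ and $A'_j=V_j$, then $y^s$ occurs in the
$j$-ranking of $A'$, and its predecessors there are among
$v_1,\dots,v_{s-1}$.
\item[(c)] Let $0<\delta<1$ and $1\le k\le\delta m_j/2$. With probability at
least $1-2e^{-k\delta^2/2}$, the proportion of class $1$ among $v_1,\dots,v_k$
is within $\delta$ of $P^{\mathbf m}(X_j=1\mid A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is an instance of (CM). For (b), (CM) gives
$y^s=c(A'[V_j\setminus\{v_1,\dots,v_{s-1}\}])$, and we apply (a) to $A'$.

For (c), let $\nu$ be the distribution of $Y_j$ given $A$, and let $S(v)$ be
the set of predecessors of $v$. By (a) and (Law), for $v\notin E\subseteq V_j$,
\[
\Pr\bigl(S(v)\subseteq E\bigr)=\nu(v)/\nu(V_j\setminus E).
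\]
By M\"obius inversion over $E$, these equations determine every
$\Pr(S(v)=E)$, as in \cite{BM60,Falmagne78}. Summing over $v\notin E$, for
$|E|=k$, determines the distribution of the set $\{v_1,\dots,v_k\}$. The order
of first appearance in independent samples from $\nu$ satisfies the same
equations, so we may do the calculation for that order.

There each new value is drawn from $\nu$ conditioned to avoid the earlier ones.
During the first $k$ draws the avoided set has $\nu$-measure at most
$k/m_j\le\delta/2$. Hence each draw, given the past, has class $1$ with
probability within $\delta/2$ of $P^{\mathbf m}(X_j=1\mid A)$. The
Azuma--Hoeffding inequality gives the bound.
\qed
\end{proof}

Next we find the dependence that we will exploit. Call $i\ne j$ \emph{linked}
if there are a finite set $R$ of other indices and weights $t_v>0$, for
$v\in R$, such that $X_i$ and $X_j$ are dependent when $P$ is reweighted by
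$\prod_{v\in R}t_v^{x_v}$.

\begin{lemma}\label{lem:link}
If $i$ and $j$ are linked, the weights can be chosen in $\{1/2,1,2\}$. If $P$
does not split, the graph of linked pairs has a vertex of infinite degree or an
infinite simple path.
\end{lemma}
\begin{proof}
Dependence means that the unnormalized $2\times2$ table of $(X_i,X_j)$ has
nonzero determinant. This determinant is a polynomial of degree at most two in
each $t_v$. If it is not identically zero, it cannot vanish on all of
$\{1/2,1,2\}^R$.

For a finite index set $\Lambda$, let
$F(h)=\log\mathbb E\exp(\sum_{v\in\Lambda}h_vX_v)$. Then
$\partial_i\partial_jF$ is the covariance of $X_i$ and $X_j$ after reweighting.
Weights on $i$ and $j$ only rescale the rows and columns of the table, so this
derivative is identically zero unless $i$ and $j$ are linked. Thus $F$ is a sum
of functions, one for each connected component of the graph that meets
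$\Lambda$. The components are therefore mutually independent. If $P$ does not
split, one of them is infinite, and K\"onig's lemma applies.
\qed
\end{proof}

Call a set of values \emph{balanced of size $n$} if it has $n$ elements of each
class. Call a box balanced if each factor is balanced of some size at least
$2$. Let $A^{-j}$ be the box obtained from $A$ by excluding the value $c(A)_j$.
The central step is that, for a suitable random box, excluding this value
changes a linked variable as well.

\begin{lemma}\label{lem:key}
Let $i,j$ be linked and $0<\varepsilon<1$. For all sufficiently large powers of
two $n_i,n_j$ there is an $M$ such that the following holds whenever
$m_j\ge M$. Take any balanced box whose $i$th factor has size $n_i$, and form
$A$ by replacing its $j$th factor with a uniformly random balanced set $B$ of
size $n_j$, independent of $\mathbf r$. Then
\[
\Pr\bigl(c(A^{-j})_i=c(A)_i\bigr)\le\varepsilon .
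\]
The bounds on $n_i,n_j$ depend only on $P,i,j,\varepsilon$, and $M$ depends
only on these and $n_i,n_j$.
\end{lemma}
\begin{proof}
Let $\bar A$ be the given box with $j$th factor $V_j$. By Lemma
\ref{lem:rank}(a), $c(A)$ and $c(A^{-j})$ are the first two worlds in the
$j$-ranking of $\bar A$ whose $j$th coordinates lie in $B$. We will show that
no value of $Y_i$ is frequent in the relevant part of this ranking.

\emph{Constants.} Let $R$ and $t\in\{1/2,1,2\}^R$ witness the link. Let $\pi$
be the probability of $X_j=1$ after reweighting by $t$, and let $\pi'$ be its
probability when the weight of $X_i=1$ is also halved. Dependence gives
$\pi\ne\pi'$. Put $\delta=|\pi-\pi'|/4$. Choose $\lambda>4$, then $\gamma$,
then $L\ge1$, so that
\[
\frac{\lambda}{(\lambda/2-1)^2}\le\frac\varepsilon3,\qquad
\gamma=\frac{\varepsilon}{3^{|R|+1}\lambda^2},\qquad
(1-2\delta)^{2L}\le\frac\gamma2 .
\]
We require $n_i\ge2^L$ and $n_j\ge2\lambda/\delta$. Put
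$K=\lfloor\lambda m_j/n_j\rfloor$ and $K_0=\lfloor\gamma K\rfloor$. Then
$K\le\delta m_j/2$. For large $m_j$ we also have $K_0\ge\gamma K/2$ and
$Kn_j/m_j\ge\lambda/2$.

\emph{Chains of boxes.} For $v\in R$, cover $\bar A_v$ by at most three subsets
in each of which the ratio of class $1$ to class $0$ is $t_v$. If $\bar A_v$
has size $n$ and $t_v\ne1$, subsets with class counts $\lfloor n/2\rfloor$ and
$2\lfloor n/2\rfloor$ will do. This covers $\bar A$ by at most $3^{|R|}$ boxes,
which we call \emph{parts}.

For each part $C^0$ and each $a\in\bar A_i$, choose boxes
\[
C^0\supseteq C^1\supseteq\dots\supseteq C^{2L}
\]
by shrinking only the $i$th factor and always retaining $a$. At the first step
we discard half of class $1$, at the second half of class $0$, and so on
alternately. Then $P^{\mathbf m}(X_j=1\mid C^s)$ is $\pi$ for even $s$ and
$\pi'$ for odd $s$.

Call the random tape \emph{good} if, in the $j$-ranking of every one of these
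boxes, every initial segment with length between $K_0$ and $K$ has its
proportion of class $1$ within $\delta$ of the corresponding probability. By
Lemma \ref{lem:rank}(c), the tape fails to be good with probability at most
\[
2n_i\,3^{|R|}(2L+1)\sum_{k\ge K_0}2e^{-k\delta^2/2}.
\]
This is at most $\varepsilon/3$ for large $m_j$.

\emph{No value is frequent.} Fix a good tape, a part $C^0$ and a value $a$. Let
$y$ be one of the first $K$ worlds in the $j$-ranking of $\bar A$, with
$y\in C^0$ and $y_i=a$. Then $y$ lies in every $C^s$. By Lemma
\ref{lem:rank}(b) it occurs in each of their rankings, with predecessor sets
\[
S_0\supseteq S_1\supseteq\dots\supseteq S_{2L},\qquad |S_0|<K .
\]
Suppose $|S_{2L}|\ge K_0$. Goodness then implies that the proportions of class
$1$ in $S_s$ and $S_{s+1}$ differ by at least $2\delta$. The uniform
distributions on these nested sets are at total variation distance
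$1-|S_{s+1}|/|S_s|$, so $|S_{s+1}|\le(1-2\delta)|S_s|$. Hence
$|S_{2L}|<\gamma K/2\le K_0$, a contradiction.

So $y$ is among the first $K_0$ worlds in the ranking of $C^{2L}$, and there
are at most $K_0$ such $y$. Summing over the parts, each $a$ occurs in at most
$3^{|R|}\gamma K$ of the first $K$ worlds of $\bar A$.

\emph{The random set.} Keep the good tape fixed and draw $B$. It contains a
given value with probability $n_j/m_j$, and two given values with probability
at most $(n_j/m_j)^2$. The number of $v_1,\dots,v_K$ in $B$ therefore has mean
at least $\lambda/2$ and variance at most $\lambda$. By Chebyshev's inequality
it is less than two with probability at most $\varepsilon/3$. Among the first
$K$ worlds at most $3^{|R|}\gamma K^2$ pairs share their $i$th coordinate, so
$B$ selects such a pair with probability at most
$3^{|R|}\gamma\lambda^2=\varepsilon/3$. Adding the three error probabilities
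proves the lemma.
\qed
\end{proof}

We now treat the two cases of Lemma \ref{lem:link}.

\emph{An infinite path $i_1,i_2,\dots$.} Apply Lemma \ref{lem:key} to the $s$th
edge, in both directions, with $\varepsilon=2^{-s}/8$. Each vertex takes part
in at most four applications. We can thus choose all the sizes $n_{i_s}$ first,
and then lower bounds $m^*_{i_s}\ge n_{i_s}$ that suffice for every
application.

Take $N$ from (Loc) for $i_1$, and choose $\ell$ with $i_\ell>N$. Let $A$ have
independent random balanced factors of size $n_{i_s}$ at $i_s$ for $s\le\ell$,
and full factors elsewhere. Put $y=c(A)$ and $z^s=c(A^{-i_s})$. With
probability at least $3/4$, for every $s<\ell$, the world $z^s$ differs from
$y$ at $i_{s+1}$ and the world $z^{s+1}$ differs from $y$ at $i_s$. Both then
lie in $A^{-i_s}\cap A^{-i_{s+1}}$, and (CM) gives
\[
z^s=c(A^{-i_s}\cap A^{-i_{s+1}})=z^{s+1}.
\]
So $z^\ell=z^1$, which differs from $y$ at $i_1$ by its definition. But
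$A^{-i_\ell}$ agrees with $A$ in the first $N$ coordinates, so by (Loc) the
worlds $z^\ell$ and $y$ agree at $i_1$ with probability at least $9/10$. This
is a contradiction.

\emph{A vertex $i$ of infinite degree.} For each $j$ linked to $i$, take a
witness $R,t$ as in Lemma \ref{lem:link}. Let $A$ be a box with class ratios
$t_v$ on $R$ and full factors elsewhere. For $b\in\{0,1\}$ let $A^b$ further
restrict $Y_i$ to class $b$. The probability of $X_j=1$ given $A$ differs from
its probability given either $A^b$. Let $3\delta$ be the smaller of the two
differences, choose $k$ with $6e^{-k\delta^2/2}\le1/10$, and require
$m_j\ge2k/\delta$. By Lemma \ref{lem:rank}(c), with probability at least $9/10$
the $j$-ranking of $A$ differs from those of both $A^0$ and $A^1$.

Now take $N$ from (Loc) for $i$, and choose a linked $j>N$. With probability at
least $9/10$, all worlds in the $j$-ranking of $A$ have the same $i$th
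coordinate. They then lie in a single $A^b$, whose ranking coincides with that
of $A$ by Lemma \ref{lem:rank}(b). This contradiction completes the proof.
\qed
\end{proof}

Suppose some $X_i$ is correlated under $P$ itself with infinitely many other
variables. Then in the second case we can take $R$ empty, and (Loc) is needed
only for the empty intervention. The impossibility then holds even for machines
that need commit their squares only under finite interventions, the kind
considered in \cite{Ibeling18}. If $P$ is computable and $X_i$ is correlated
with every other variable, the bounds $m_j^*$ can also be chosen computably.
Since any two spins of the Ising model are correlated for $0<J\le J_c$, we
obtain a separation.

\begin{corollary}
For each computable $J$ with $0<J\le J_c$, some computable refinement of the
planar Ising model has a conditioning program but no cautiously monotone one.
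\qed
\end{corollary}

\section{Markov Chains}
One might suspect that the dice in Theorem \ref{thm:main} are only a device of
the proof. We show that they are needed. Let $P_\theta$ be the Markov chain in
which $X_1$ is fair and $X_{i+1}=X_i$ with probability $(1+\theta)/2$. For
$0<|\theta|<1$ it has full support and does not split.

\begin{theorem}\label{thm:chain}
For every rational $\theta\in(-1,1)$, the chain $P_\theta$ has a cautiously
monotone conditioning program.
\end{theorem}
\begin{proof}
We cut the tape at random into finite segments and treat them independently.
Cutting weakens the dependence, and we compensate for this exactly within the
segments.

A \emph{selection function} on $[n]=\{1,\dots,n\}$ sends each partial
assignment $\alpha$ to a total assignment $c(\alpha)$ extending it, in such a
way that $c(\alpha')=c(\alpha)$ whenever
$\alpha\subseteq\alpha'\subseteq c(\alpha)$. A family $R(\cdot\mid\alpha)$ is
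\emph{realizable} if there is a random selection function for which $c(\alpha)$
has distribution $R(\cdot\mid\alpha)$ for every $\alpha$.

Call the pairs $\{i,i+1\}$ \emph{bonds}. For a set $C$ of bonds in $[n]$, let
$P_C$ be the chain on $[n]$ with correlation $0$ on the bonds in $C$ and
$\theta$ on the others. For a small rational $t>0$, define the signed
combination
\begin{equation}\label{eq:R}
R_n(y\mid\alpha)=\sum_C(-t)^{|C|}(1+t)^{n-1-|C|}\,P_C(y\mid\alpha).
\end{equation}
We will show that there is a $t$ for which $R_n$ is realizable for every $n$.

This suffices. The program cuts each bond of the infinite tape independently
with probability $p=t/(1+t)$. On each segment, of length $n$ say, it draws a
selection function from a mixture realizing $R_n$, applies it to the
intervention on that segment, and commits the result. Realizability is a finite
linear feasibility problem with rational data, so a rational mixture can be
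found by search. The random choices do not depend on the intervention, and the
segments are almost surely finite. We therefore have a cautiously monotone
program.

To find its distribution, take $n$ beyond all the variables of $\alpha$ and
$\beta$. Summing \eqref{eq:R} over unassigned variables at the right end of a
segment gives the same formula for the shorter segment, so we may truncate at
$n$. The distribution on $[n]$ is then a combination of the
$P_C(\cdot\mid\alpha)$ whose coefficients are products over bonds. A bond in
$C$ contributes $p+(1-p)(-t)=0$, and any other bond contributes
$(1-p)(1+t)=1$. Only $P_\emptyset(\cdot\mid\alpha)$ remains, as required.

We next put $R_n$ into product form. For $y$ extending $\alpha$, let
$\sigma_e=1$ if $y$ agrees across the bond $e$ and $\sigma_e=-1$ otherwise. A
\emph{gap} is the set of bonds between two consecutive assigned variables. If
$\theta_e\in\{0,\theta\}$ are the correlations of $P_C$, then
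\[
P_C(y\mid\alpha)=2^{|\alpha|-n}\prod_e(1+\theta_e\sigma_e)\Big/
\prod_{\text{gaps }G}\Bigl(1+\prod_{e\in G}\theta_e\sigma_e\Bigr).
\]
So the sum \eqref{eq:R} factors over the gaps and the remaining bonds. Put
$\theta'=(1+t)\theta$. A bond outside the gaps contributes
$1+\theta'\sigma_e$. Consider a gap $G$ with $k$ bonds, and let
$s=\prod_{e\in G}\sigma_e$, which is determined by $\alpha$. Its denominator is
$1$ if any of its bonds is in $C$. Hence it contributes
\[
\prod_{e\in G}(1+\theta'\sigma_e)
-\frac{(1+t)^k\theta^ks}{1+\theta^ks}\prod_{e\in G}(1+\theta\sigma_e)
=\frac{1+\delta}{1+\theta^ks}\prod_{e\in G}(1+\theta'\sigma_e),
\]
where
\begin{equation}\label{eq:delta}
\delta=\theta^ks\Bigl(1-\prod_{e\in G}
\Bigl(1+\frac{t}{1+\theta'\sigma_e}\Bigr)\Bigr).
\end{equation}
For a nonempty interval $F\subseteq\{2,\dots,n-1\}$, let $\delta_F(y)$ be
\eqref{eq:delta} for the $|F|+1$ bonds that meet $F$. Put $\delta_F=0$ for
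intervals containing $1$ or $n$, and $w(y)=\prod_e(1+\theta'\sigma_e)$. Then
$R_n(\cdot\mid\alpha)$ sums to one, and on the extensions of $\alpha$,
\begin{equation}\label{eq:prod}
R_n(y\mid\alpha)\ \propto\ w(y)\prod_F\bigl(1+\delta_F(y)\bigr),
\end{equation}
where $F$ ranges over the maximal intervals of unassigned variables.

Fix $|\theta|<z<\mu<1$, keep $t$ small enough that $|\theta'|\le z$, and put
$\omega_d=z^d/(d+1)^2$. By \eqref{eq:delta},
$|\delta|\le|\theta|^k\bigl((1+t/(1-z))^k-1\bigr)$. Consequently
\begin{equation}\label{eq:small}
\sup_{n,F,y}\,|\delta_F(y)|/\omega_{|F|}\longrightarrow0
\quad\text{as }t\to0 .
\end{equation}

The next step writes \eqref{eq:prod} as a sum of positive terms, using the
polynomial that appears in Shearer's analysis of the local lemma
\cite{Shearer85,SS05}. A \emph{packing} is a set $\D$ of pairwise disjoint
nonempty intervals. Given a weight $v_I$ for each interval, define for
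$S\subseteq[n]$
\[
Q(S)=\sum_{\D\text{ a packing in }S}\ \prod_{I\in\D}(-v_I).
\]
This factors over the maximal intervals of $S$. Let $b_g$ be its value on an
interval of length $g$ when $v_I=\varepsilon\omega_{|I|}$, so that $b_0=1$.

\begin{lemma}\label{lem:weights}
For sufficiently small $\varepsilon>0$ we have $\mu b_{g-1}\le b_g\le b_{g-1}$
and $b_{g+h}\ge b_gb_h/2$. Given such an $\varepsilon$, for all sufficiently
small $t$ and all $n,y$, there are weights
\[
\tfrac12\varepsilon\omega_{|I|}\le v_I(y)\le\tfrac32\varepsilon\omega_{|I|}
\]
whose polynomial satisfies $Q_y(F)=b_{|F|}(1+\delta_F(y))$ for every interval
$F$. The weight $v_I(y)$ depends only on the values of $y$ on $I$ and its two
neighbors.
\end{lemma}
\begin{proof}
Choose $\varepsilon$ with
$\varepsilon\sum_{d\ge1}d\,\omega_d\mu^{-d}\le\min(1-\mu,1/2)$. Sorting
packings by the interval that covers the first point gives
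$b_g=b_{g-1}-\varepsilon\sum_{d=1}^g\omega_db_{g-d}$, and the first claim
follows by induction. Sorting them by the interval that covers both $g$ and
$g+1$ gives
\[
b_{g+h}=b_gb_h-\varepsilon\sum_{a=1}^g\sum_{a'=1}^h
\omega_{a+a'}b_{g-a}b_{h-a'}\ge b_gb_h/2 .
\]

Represent a function on intervals by an upper triangular matrix indexed by
$0,\dots,n$, whose $(a,a')$ entry is its value on $\{a+1,\dots,a'\}$. Let $Z$
have ones just above the diagonal and zeros elsewhere, and let $V$ be the
matrix of weights, with zero diagonal. The definition of $Q$ says that
$Q=\sum_{r\ge0}(Z-V)^r=(\mathrm{Id}-Z+V)^{-1}$. So any prescribed values of
$Q$ on the nonempty intervals determine $V$, and $v_I$ depends only on the
values on subintervals of $I$. This gives the last claim.

The norm $\|A\|=\max_{a\le a'}|A_{aa'}|/\omega_{a'-a}$ satisfies
$\|AA'\|\le16\|A\|\|A'\|$, because
$\sum_{r=0}^d\omega_r\omega_{d-r}\le16\omega_d$. Let $V^0$ be the matrix of the
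weights $\varepsilon\omega_{|I|}$, and put $H=\mathrm{Id}-Z+V^0$. Its norm is
bounded independently of $n$. The prescribed matrix is $H^{-1}+\Delta$, where
$\Delta$ has entries $b_{|F|}\delta_F(y)$, and $\|\Delta\|\to0$ uniformly by
\eqref{eq:small}. Thus $V-V^0=\sum_{r\ge1}(-H\Delta)^rH$ has norm at most
$\varepsilon/2$ for small $t$.
\qed
\end{proof}

We also take $t$ small enough that $|\delta_F|\le1/2$. For a packing $\D$
define the positive number
\[
M(y,\D)=w(y)\prod_{I\in\D}v_I(y)\cdot Q_y\Bigl([n]\setminus\bigcup\D\Bigr).
\]
Say that $\alpha$ \emph{hits} $\D$ if every interval of $\D$ contains an
assigned variable. Then
\begin{equation}\label{eq:hit}
\sum_{\D:\ \alpha\text{ hits }\D}M(y,\D)
=w(y)\,Q_y([n]\setminus\operatorname{dom}\alpha)
\ \propto\ R_n(y\mid\alpha)
\end{equation}
on the extensions of $\alpha$. To see the equality, expand $Q_y$ on the left
and collect terms by the combined packing. An interval containing an assigned
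variable contributes $v_I-v_I=0$, and any other contributes $-v_I$. The
proportionality follows from \eqref{eq:prod} and Lemma \ref{lem:weights}.

Put $\gamma=1-z/\mu$. Let $\Pi$ be the partition of $[n]$ into intervals
obtained by cutting each bond independently with probability $\gamma$, and let
$\rho(\D)=\Pr(\D\subseteq\Pi)$. Write $x\oplus\D$ for $x$ with every bit in
$\bigcup\D$ flipped, and define
\[
W(x,\D)=M(x\oplus\D,\D)/\rho(\D).
\]

\begin{lemma}\label{lem:mono}
If $\varepsilon$ is small enough in terms of $z$ and $\mu$, then
$W(x,\D')\le W(x,\D)$ for all $x$ and all packings $\D\subseteq\D'$.
\end{lemma}
\begin{proof}
We follow each factor when one interval $I$ is added to $\D$. Flipping $I$
changes $\sigma_e$ on at most two bonds, so $w$ grows by a factor of at most
$((1+z)/(1-z))^2$. At most two of the existing weights change, each by a factor
of at most $3$. The new weight is at most $\frac32\varepsilon z^{|I|}$.

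In $Q_y$, only the maximal uncovered interval containing $I$ is affected. It is
replaced by two intervals of lengths $g,h\ge0$. The factors $1+\delta_F$
contribute a ratio of at most $9/2$, and
$b_gb_h/b_{g+h+|I|}\le2\mu^{-|I|}$ by Lemma \ref{lem:weights}. Finally, $\rho$
is multiplied by at least $\gamma^2(1-\gamma)^{|I|}$. Since $z=\mu(1-\gamma)$,
the exponential factors cancel. So $W$ is multiplied by at most $\varepsilon$
times a constant depending only on $z$ and $\mu$.
\qed
\end{proof}

Fix $\varepsilon$, and then $t$, to satisfy both lemmas. We realize $R_n$ by a
variant of the Poisson race used in Gumbel-max sampling \cite{MTM14}. At each
arrival time $\tau$ of a unit Poisson process, draw an independent \emph{trial}
$(x,\Pi)$, with $x$ uniform in $\{0,1\}^n$ and $\Pi$ independent of $x$. Given
$\alpha$, let $\D_\alpha$ consist of the intervals of $\Pi$ on which $x$
contradicts $\alpha$. The trial is \emph{valid} if its \emph{candidate}
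$x\oplus\D_\alpha$ extends $\alpha$, and its \emph{score} is then
$\tau/W(x,\D_\alpha)$. Let $c(\alpha)$ be the candidate of the valid trial with
the least score.

Let $y$ extend $\alpha$. A trial has candidate $y$ and $\D_\alpha=\D$ exactly
when $x=y\oplus\D$, $\D\subseteq\Pi$, and $\alpha$ hits $\D$. The scores of the
trials with candidate $y$ therefore form a Poisson process of rate
\[
\sum_{\D:\ \alpha\text{ hits }\D}2^{-n}\rho(\D)\,W(y\oplus\D,\D)
=2^{-n}\sum_{\D:\ \alpha\text{ hits }\D}M(y,\D),
\]
independently for different $y$. So the winner almost surely exists and is
unique, and by \eqref{eq:hit} its candidate has distribution
$R_n(\cdot\mid\alpha)$.

It remains to see that $c$ is a selection function. Suppose
$\alpha\subseteq\alpha'\subseteq c(\alpha)$. The winning trial has
$\D_{\alpha'}=\D_\alpha$, so it keeps its candidate and its score. Any trial
valid for $\alpha'$ is valid for $\alpha$ and has
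$\D_\alpha\subseteq\D_{\alpha'}$. By Lemma \ref{lem:mono} its score has not
decreased. Hence the same trial wins, and $c(\alpha')=c(\alpha)$.
\qed
\end{proof}

For $\theta>1/3$, no structural equation model with a unique solution under
every intervention can reproduce this program. Such models validate
reversibility and composition \cite{Halpern00}, and hence the formula
$\langle X_1\rangle X_2\land\langle X_2\rangle X_1\rightarrow
\langle\rangle(X_1\land X_2)$. Together with Stalnaker's thesis, this forces
$\theta\le(1+\theta)/4$.

\section{Conclusion and Future Work}
For open-world programs, Stalnaker's thesis by itself is a condition of
computability and mixing. If we also demand cautious monotonicity, and demand
it for every refinement of a full-support distribution, only products of finite
distributions remain. Van Fraassen's construction, applied group by group,
therefore already covers every distribution for which this demand can be met.

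We have not characterized the individual distributions that have a cautiously
monotone conditioning program. Theorems \ref{thm:main} and \ref{thm:chain} show
that the answer depends on how finely the variables are described, as well as
on how they interact. Two cases seem the natural ones to settle next. One is
the unrefined planar Ising model at or just below $J_c$. The other is the chain
$P_\theta$ with dice of one fixed large size, where our impossibility proof,
which uses unbounded dice, does not apply.

\end{document}
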